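\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem*{setting}{Setting}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adopt}{$\beta$-\textsf{adopt}}

\title{The Error Law of Simple Opinion Dynamics\\ in Cooperative Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
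We determine how often, when, and to which rival simple opinion dynamics lose the best action in the cooperative bandit setting of Lazarsfeld and Alistarh. In this setting each of $n$ agents copies one random neighbor with a reward-dependent probability, and agents who choose the same action see the same reward.

For their linear adoption protocol and any fixed number of actions, we find the exact range of adoption rates for which best-action consensus holds with high probability, and the limit law of the consensus time in this range. Above the critical rate the regret is linear, so the stationary guarantees stated for this protocol need an extra hypothesis. Our main result covers adoption and comparison protocols in which the best action can spread against every rival. Under a non-degeneracy condition, the probability of losing it is $(C_\star+o(1))n^{-\theta}$ for an explicit $\theta$. We give a formula for $C_\star$, an exact criterion for its positivity, and the joint limit law of the time of the loss and the action that causes it. We also obtain a two-term expansion of the regret and a $1/\log n$ law at the critical rate.
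\end{abstract}

\section{Introduction}

In a cooperative multi-agent bandit problem, many agents face the same actions and learn by sharing what they observe. Among the lightest algorithms for this problem are \emph{opinion dynamics}, in which an agent keeps no statistics and only decides whether to copy a random neighbor \cite{CKV,SZL,LA}. Lazarsfeld and Alistarh \cite{LA} showed that, in the GOSSIP model, two families of such protocols follow a \emph{zero-sum multiplicative weights update} (MWU) in conditional expectation. They used this connection to study regret and consensus.

These protocols can make an irreversible mistake, since an action that nobody plays cannot be copied. A large population gives limited protection against it. All agents on one action see the same reward, so $O(\log n)$ unlucky rounds can remove the best action altogether. This event controls every long-run guarantee, and our aim is to find its probability and its structure. We start with the model.

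\subsection{Problem Setting}

\begin{setting}
There are $n$ agents and $m\ge2$ actions. In round $t=0,1,\dots$:
\begin{enumerate}
\item[(i)] Each agent plays an action. We write $x^t_j$ for the number playing $j$, and $p^t=x^t/n$.
\item[(ii)] Action $j$ draws one reward $g^t_j\sim\nu_j$, seen by all agents who play it.
\item[(iii)] Independently, each agent samples a uniformly random agent (possibly itself). If its own reward is $a$ and the sampled agent's reward is $b$, it copies that agent's action with probability $\phi(a,b)$. Otherwise it keeps its action.
\end{enumerate}
We fix $m$, $\phi$ and the $\nu_j$, and let $n\to\infty$ with deterministic $p^0\to(1/m,\dots,1/m)$.
\end{setting}

The following conditions are in force throughout.

\begin{assumption}[\textbf{Rewards and Protocols}]\label{ass:basic}
The rewards are independent over rounds and actions, lie in $[0,\sigma]$, and have means $\mu_1>\mu_2\ge\dots\ge\mu_m$. No two $\nu_j$ are the same point mass. The function $\phi(a,b)$ is non-increasing in $a$, non-decreasing in $b$, and at most $1-\rho$ for some $\rho\in(0,1)$.
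\end{assumption}

This covers the \emph{adoption protocols} $\phi(a,b)=f(b)$ of \cite{LA} with $f(\sigma)<1$, and their \emph{comparison protocols} $\phi(a,b)=h(b)/(h(a)+h(b))$ with $h(0)>0$. The main example is \adopt, where $\phi(a,b)=\beta b$ and $0<\beta<1/\sigma$.

\begin{definition}[\textbf{Error and Regret}]
Let $\tau$ be the first round with $x^t_1\in\{0,n\}$. The \emph{error} is the event $\Err=\{\tau<\infty,\ x_1^\tau=0\}$, and $x_1^\tau=n$ is \emph{best-action consensus}. With $\Delta_j=\mu_1-\mu_j$, the population-level regret is $R(T)=\sum_{t<T}\E\langle p^t,\Delta\rangle$.
\end{definition}

We ask two questions.
\begin{center}
(Q1) \emph{For exactly which instances is best-action consensus reached with high probability,\\ and what is the law of the time it takes?}

\medskip
(Q2) \emph{What are the asymptotics of $\P(\Err)$, and what does an error look like?}
\end{center}

\paragraph{Previous guarantees}
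For \adopt{} with $\beta=\min(1/4,1/\sigma)$ and any fixed means, \cite{LA} states a regret bound $O(\sigma\log m+\log^3n)$ with high probability. It also states best-action consensus in $O(\sqrt n\log n)$ rounds with probability $1-O(n^{-1/2})$. As we show below, these statements do not hold for all instances. The growth lemma in their proof uses concentration of $p_1^{t+1}$ around its mean given $p^t$, whereas concentration holds only around the mean given both $p^t$ and $g^t$.

\subsection{Our Contributions}

\begin{mdframed}
\textbf{Main Results (Informal).} For \adopt, let $\lambda_{kj}=\E\log(1+\beta(g_k-g_j))$.
\begin{itemize}
\item \textbf{Threshold and consensus time} (Theorem~\ref{thm:threshold}). Best-action consensus holds with high probability if and only if every $j\ne1$ has some $k$ with $\lambda_{kj}>0$. It then takes $\gamma^{-1}\log n$ rounds for an explicit $\gamma$, with fluctuations on the scale $\sqrt{\log n}$ given by a maximum of Gaussians.
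\item \textbf{Error law} (Theorem~\ref{thm:error}). Suppose $\lambda_{1j}>0$ for all $j\ne1$, and let $\theta$ be the least positive root of the equations $\E(1+\beta(g_1-g_j))^{-\theta}=1$, $j\neq1$. In the non-arithmetic case, $n^\theta\P(\Err)\to C_\star$. We identify $C_\star$, the action that displaces the best one, and the time at which it does so.
\item \textbf{Regret and criticality} (Theorems~\ref{thm:regret} and~\ref{thm:critical}). When $C_\star>0$, the regret is that of the MWU process plus $\Theta(Tn^{-\theta})+o(1)$. When a unique runner-up is critical, $\P(\Err)\sim H/\log n$.
\end{itemize}
\end{mdframed}

Three remarks help to interpret these results.
\begin{itemize}
\item Take $\beta=1/4$, as in \cite{LA}, and two Bernoulli actions with $\mu_2=1/2$. The critical mean is $\mu_1=\log(4/3)/\log(5/3)\approx0.563$. For $\mu_1=0.55$, the error probability stays bounded away from zero and the regret is linear. At the critical mean, $\P(\Err)\sim H/\log n$. For $\mu_1=5/8$, we have $\P(\Err)\sim C_\star/n$, and the regret is bounded exactly for horizons $T=O(n)$.
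\item The problem does not reduce to contests between action 1 and each rival. Adding a suboptimal action can turn a constant error probability into a polynomially small one, and it can make $C_\star$ vanish (Example~\ref{ex:block}).
\item The action that displaces the best one need not be the runner-up. It can be the worst action (Example~\ref{ex:worst}).
\end{itemize}

\paragraph{Summary of techniques}
The main tool is that $(x_1^t+M)^{-\theta}$ is a supermartingale on the whole state space, at the exact exponent $\theta$, when $M$ is a large constant. This bounds the error probability from every state with no loss in the exponent. The bound lets us take limits separately in three phases of an error: an opening governed by the MWU process, a long decline governed by a tilted random walk, and an ending governed by a branching process.

\paragraph{Structure of paper}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:overview} states the results, and Section~\ref{sec:discussion} lists what remains open. The proofs occupy Sections~\ref{sec:tools}--\ref{sec:blocking}.

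\subsection{Other Related Work}\label{sec:related}

\paragraph{Imitation under common shocks}
It is known that common shocks can trap an \emph{infinite} population on an inferior action. Ellison and Fudenberg \cite{EF} showed this for two actions, using logarithmic growth rates at the boundary. Mertikopoulos and Viossat \cite{MV} gave elimination and stability criteria for a diffusion model of imitation with many actions. Theorem~\ref{thm:threshold} is a quantitative, finite-population counterpart of these criteria. For constant payoffs and independent noises of constant intensity, the pairwise elimination condition in \cite{MV} is transitive. Example~\ref{ex:block} shows that ours is not.

\paragraph{Finite populations in random environments}
The closest precedent for the error law is the work of Danino and Shnerb \cite{DS}. For a two-type Moran model, they derived power laws and a $1/\log n$ law by a continuum approximation and matched asymptotics. Their boundary-layer solution is a shifted power, like our supermartingale. Grey and Lu \cite{GL} proved that a supercritical branching process in a random environment, started from $i$ individuals, can die out with probability of order $i^{-\theta}$. Prodhomme and Strickler \cite{PS} found the polynomial exponent of the extinction time for an epidemic in a switching environment. Here we prove asymptotics with the leading constant for any number of competing actions, where the competition among the rivals also affects the answer.

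\paragraph{Borrowed tools}
We use Cram\'er's change of measure, Goldie's implicit renewal theorem \cite{Gol}, and the expansion of reciprocal survival probabilities used by Geiger and Kersting \cite{GK}. The products of negative powers in Section~\ref{sec:threshold} adapt the Lyapunov functions of persistence theory (see \cite{SBA}).

\section{Technical Overview}\label{sec:overview}

\paragraph{Notation and Other Preliminaries}
The vertices of the simplex are $e_1,\dots,e_m$. A prime denotes the value in the next round. We write $\err(x)$ for the probability of $\Err$ from state $x$, and $\E[X;A]=\E[X\mathbf 1_A]$. Constants $c,C>0$ may change between lines and depend on the instance, but not on $n$ or the state. \emph{With high probability} means with probability $1-n^{-\Omega(1)}$. The standard normal distribution function is $\Phi$.

\subsection{Growth Factors and the Consensus Threshold}

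Define the random growth factors and their logarithmic means by
\[
W_{kj}=1+\phi(g_j,g_k)-\phi(g_k,g_j),\qquad
W_k(p)=\sum_jp_jW_{kj},\qquad
\lambda_{kj}=\E\log W_{kj}.
\]
The factors lie in $[\rho,2]$, and $W_{jj}=1$. A superscript $t$ means that the rewards of round $t$ are used. Counting arrivals and departures gives the identity $\E[x_k'\mid x,g]=x_kW_k(p)$ of \cite{LA}. The associated \emph{zero-sum MWU process} runs on the same rewards:
\[
q^{t+1}_k=q^t_k\,W^t_k(q^t),\qquad q^0=(1/m,\dots,1/m).
\]
Thus $\lambda_{kj}$ is the growth rate of action $k$ when nearly everybody plays $j$.

For \adopt, Jensen's inequality gives $\gamma:=\min_{k\ne1}(-\lambda_{k1})>0$. Let $\mathcal K$ be the set of minimizers, and let $(\xi_k)_{k\in\mathcal K}$ be a centered Gaussian vector with the covariance of $(\log W_{k1})_{k\in\mathcal K}$.

\begin{theorem}[Threshold and Consensus Time]\label{thm:threshold}
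For \adopt, let $\Lambda=\min_{j\ne1}\max_{k\ne j}\lambda_{kj}$.
\begin{enumerate}
\item[(i)] If $\Lambda>0$, best-action consensus is reached in $O(\log n)$ rounds with high probability, and
\[
\frac{\tau-\gamma^{-1}\log n}{\sqrt{\log n}}\ \Longrightarrow\ \gamma^{-3/2}\max_{k\in\mathcal K}\xi_k .
\]
\item[(ii)] If $\Lambda=0$, then $\P(\Err)\ge n^{-o(1)}$.
\item[(iii)] If $\Lambda<0$, then $\P(\Err)\ge c$ and $R(T)\ge cT$ for all $T\ge1$ and all large $n$.
\end{enumerate}
\end{theorem}

By strict concavity, $\lambda_{kj}/\beta$ is strictly decreasing in $\beta$ for $k\neq j$, and it tends to $\mu_k-\mu_j$ as $\beta\to0$. So there is a $\beta_c\in(0,1/\sigma]$ for which the three cases are $\beta<\beta_c$, $\beta=\beta_c$ and $\beta>\beta_c$. The positive zero of $\lambda_{kj}$, when it exists, is the reciprocal of the Foster--Hart riskiness \cite{FH} of $g_k-g_j$.

\subsection{Main Result: The Error Law}

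We return to a general protocol. If $\lambda_{1j}>0$, the strictly convex function $a\mapsto\E W_{1j}^{-a}$ starts at $1$ with negative slope. Let $\theta_j$ be the positive point where it returns to $1$, with $\theta_j=\infty$ if $W_{1j}\ge1$ almost surely. Put
\[
\theta=\min_{j\ne1}\theta_j,\qquad J=\{j\ne1:\theta_j=\theta\}.
\]

\begin{assumption}\label{ass:main}
We have $\lambda_{1j}>0$ for all $j\ne1$, and $\theta<\infty$. For $j\in J$, the variable $\log W_{1j}$ is non-arithmetic, meaning that it is not supported on any set $c\mathbb Z$. No two of the variables $W_{1j}$, $j\in J$, are almost surely equal.
\end{assumption}

The last condition always holds for \adopt. For $j\in J$, let $\Q_j$ be the law of the process when each round's reward vector is reweighted by the density $W_{1j}^{-\theta}$. Define
\[
\tilde\lambda_{kj}=\E\big[W_{1j}^{-\theta}\log W_{kj}\big],\qquad
\tilde\gamma_j=-\tilde\lambda_{1j},\qquad
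v_j^2=\Var_{\Q_j}(\log W_{1j}).
\]
Convexity gives $\tilde\gamma_j>0$, and $v_j>0$ because $W_{1j}$ takes values on both sides of $1$.

\begin{definition}[\textbf{Blocking}]
An action $j\in J$ is \emph{blocked} if $\tilde\lambda_{kj}\ge0$ for some $k\ne j$.
\end{definition}

In words, the rewards that are most likely to let $j$ defeat action 1 fail to suppress some third action.

\begin{theorem}[Error Law]\label{thm:error}
Under Assumption~\ref{ass:main}, for each $j\in J$ the limit
\[
H_j=\lim_{t\to\infty}\E\big[(q_1^t)^{-\theta}q_j^t\big]
\]
exists and is finite. It is positive if and only if $j$ is not blocked. With the constants $B_j\in(0,\infty)$ given in \eqref{eq:B},
\[
\lim_{n\to\infty}n^\theta\,\P(\Err)=C_\star:=\sum_{j\in J}B_jH_j .
\]
Moreover, for all $j\in J$, $\delta\in(0,1/2)$ and $z\in\mathbb R$,
\[
\lim_{n\to\infty}n^\theta\,\P\Big(\Err,\ p^\tau_j>1-\delta,\ \tau\le\frac{\log n}{\tilde\gamma_j}+z\sqrt{\log n}\Big)
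=B_jH_j\,\Phi\big(z\tilde\gamma_j^{3/2}/v_j\big).
\]
\end{theorem}

So if $C_\star>0$ and we condition on an error, then almost everybody plays one action at the moment of the error. That action is $j$ with limiting probability $B_jH_j/C_\star$, and given $j$ the time is asymptotically Gaussian.

\paragraph{Proof sketch of Theorem~\ref{thm:error}}
\begin{itemize}
\item \textbf{Opening.} For $O(1)$ rounds, $p^t$ follows $q^t$. Weighting by $(q_1^t)^{-\theta}$ selects the paths from which an error is most likely. The weight that settles at $e_j$ is $H_j$.
\item \textbf{Decline.} For about $\tilde\gamma_j^{-1}\log n$ rounds, the rewards follow $\Q_j$ and $\log x_1^t$ tracks a random walk with negative drift. If $j$ is not blocked, the other actions stay negligible.
\item \textbf{Ending.} The last agents on action 1 form a branching process in a random environment. Together with the decline, this produces $B_j$.
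\end{itemize}

In the range $\beta\sigma\le1/4$, blocking can occur only when $\theta$ is small.

\begin{proposition}\label{prop:unblocked}
For \adopt{} under Assumption~\ref{ass:main}, an action $j\in J$ is not blocked if either \textup{(a)} $\mu_j=\mu_2$, or \textup{(b)} $\beta\sigma\le1/4$ and $\theta\ge1/3$.
\end{proposition}

\subsection{Regret Expansion and the Critical Rate}

Let $\widetilde R(T)=\sum_{t<T}\E\langle q^t,\Delta\rangle$ be the regret of the MWU process. It does not depend on $n$.

\begin{theorem}[Regret]\label{thm:regret}
For \adopt{} under Assumption~\ref{ass:main}, $\widetilde R(\infty)<\infty$. For every sequence of horizons $T=T(n)$,
\[
R(T)=\widetilde R(T)+\kappa_nTn^{-\theta}+o(1),
\quad\text{where}\quad
\Delta_2C_\star-o(1)\le\kappa_n\le\sum_{j\in J}\Delta_jB_jH_j+o(1).
\]
\end{theorem}

\begin{theorem}[Critical Law]\label{thm:critical}
For \adopt, suppose that $\lambda_{12}=0$, and that $\lambda_{1k}>0$ and $\mu_k<\mu_2$ for all $k\ge3$. Then
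\[
\lim_{n\to\infty}\P(\Err)\log n=H:=\lim_{t\to\infty}\E\log(1/q_1^t)\in(0,\log m].
\]
\end{theorem}

For Bernoulli rewards, the model of \cite{CKV,SZL}, the results take the following form.

\begin{corollary}\label{cor:bernoulli}
Consider \adopt{} with Bernoulli rewards whose means lie in $(0,1)$. Put $a=\mu_1(1-\mu_2)$ and $b=\mu_2(1-\mu_1)$. Then $\beta_c$ is the root in $(0,1)$ of $a\log(1+\beta)+b\log(1-\beta)=0$. For rational $\beta<\beta_c$, the exponent $\theta$ is the positive root of $a(1+\beta)^{-\theta}+b(1-\beta)^{-\theta}=a+b$, the constant $C_\star$ is positive, and
\[
\P(\Err)\sim C_\star n^{-\theta},\qquad
R(T)=\widetilde R(T)+(\Delta_2C_\star+o(1))\,Tn^{-\theta}+o(1).
\]
For $\beta=\beta_c$ and a unique second-best action, $\P(\Err)\sim H/\log n$.
\end{corollary}

\section{Discussion and Open Problems}\label{sec:discussion}

Under shared rewards, the reliability of these protocols is typically a power of the population size, and the same power limits the horizon over which their regret stays bounded. Several cases are not settled here.
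\begin{itemize}
\item If every action in $J$ is blocked, we prove only $\P(\Err)=o(n^{-\theta})$. If $\Lambda>0$ but some $\lambda_{1j}\le0$, we prove only $\P(\Err)\le n^{-\Omega(1)}$. The exact order in these two cases is open.
\item We identify the dominant action at the moment of the error, but not the evolution after it. This is why the bounds on $\kappa_n$ agree only when all unblocked actions in $J$ have mean $\mu_2$.
\item We do not treat arithmetic $\log W_{1j}$, the endpoint $\beta\sigma=1$, or a growing number of actions.
\end{itemize}

\section{Details on the Local Dynamics}\label{sec:tools}

Given $x$ and $g$, the count $x_k'$ is a sum of independent indicators with mean $\hat x_k=x_kW_k(p)$. An agent leaves action $k$ with probability at most $1-p_k$, and joins it with probability at most $p_k$. Together with the Chernoff bound, this gives
\begin{equation}\label{eq:step}
\Var(x_k'\mid x,g)\le2x_k(1-p_k),\qquad
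\P(x_k'<\hat x_k/2\mid x,g)\le e^{-\hat x_k/8}.
\end{equation}
The MWU map is Lipschitz. By induction, for each fixed $t$,
\begin{equation}\label{eq:fixed}
p^t\to q^t\text{ in probability},\qquad
\P\Big(\min_kp^t_k<\frac{(\rho/2)^t}{2m}\Big)\le e^{-\Omega(n)}.
\end{equation}
In each of our theorems $\P(\phi(g_j,g_1)>0)>0$ for all $j\neq1$. So $x_1$ can increase from every state with $0<x_1<n$, and $\tau<\infty$ almost surely.

\subsection{A Supermartingale at the Exact Exponent}

Let $f_a(y)=(y^{-a}-1)/a$ for $a>0$, and $f_0(y)=-\log y$. These functions are strictly convex and satisfy
\begin{equation}\label{eq:cocycle}
f_a(yz)=f_a(y)+y^{-a}f_a(z).
\end{equation}

\begin{lemma}\label{lem:noise}
For each $a\ge0$ there is a constant $C$ such that, for all $M\ge1$,
\[
\E\Big[f_a\Big(\frac{x_1'+M}{\hat x_1+M}\Big)\Bigm|x,g\Big]\le C\,\frac{x_1(1-p_1)}{(x_1+M)^2}.
\]
\end{lemma}

\begin{proof}
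We may assume $0<x_1<n$, so that $x_1(1-p_1)\ge1/2$. The ratio $Y$ inside $f_a$ has mean $1$, so it suffices to bound the mean of $f_a(Y)+Y-1$. For $Y\ge1/2$ this quantity is at most $C(Y-1)^2$, and the variance bound in \eqref{eq:step} applies.

The event $Y<1/2$ requires $x_1'<\hat x_1/2$ and $M<\hat x_1\le2x_1$. Since $Y\ge1/(2x_1+1)$, this event contributes at most $(2x_1+1)^{a+1}e^{-\rho x_1/8}\le C(x_1+M)^{-2}$.
\end{proof}

Define the concave function $\psi_a(p)=-\E f_a(W_1(p))$, and put
\[
I=\{j:\psi_a(e_j)=0\},\qquad d(p)=1-\max_{j\in I}p_j .
\]
Always $1\in I$. Call $a$ \emph{admissible} if $\psi_a(e_j)\ge0$ for all $j$ and no two of the $W_{1j}$, $j\in I$, are almost surely equal. Under Assumption~\ref{ass:main}, $\theta$ is admissible with $I=J\cup\{1\}$, and $\theta/2$ is admissible with $I=\{1\}$. In Theorem~\ref{thm:critical}, $0$ is admissible with $I=\{1,2\}$.

\begin{lemma}\label{lem:psi}
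If $a$ is admissible, then $c\,d(p)\le\psi_a(p)\le C\,d(p)$. The sequence $f_a(q_1^t)$ is a supermartingale, and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\E\big[(q_1^t)^{-a}d(q^t)\big]<\infty .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound holds because $\psi_a$ is Lipschitz. By strict convexity of $f_a$, we have $\psi_a(p)\ge\sum_jp_j\psi_a(e_j)$, with equality only if the $W_{1j}$ with $p_j>0$ coincide almost surely. So $\psi_a$ vanishes only at the vertices in $I$, and $\psi_a\ge c$ on the compact set $\{d\ge1/2\}$. If $d(p)=r<1/2$, then $p=(1-2r)e_j+2r\bar p$ with $j\in I$ and $d(\bar p)=1/2$. Concavity gives $\psi_a(p)\ge2cr$.

By \eqref{eq:cocycle}, $\E[f_a(q_1')\mid q]=f_a(q_1)-q_1^{-a}\psi_a(q)$. Summing over rounds and using $f_a(q_1)\ge0$ gives \eqref{eq:sum}.
\end{proof}

\begin{lemma}\label{lem:super}
If $a$ is admissible, there is a constant $M$ such that $V(x)=f_a\big(\frac{x_1+M}{n+M}\big)$ is a supermartingale for every $n$. Consequently $\err(x)\le V(x)/f_a\big(\frac M{n+M}\big)$. Under Assumption~\ref{ass:main},
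\begin{align}
\err(x)&\le C\,(x_1^{-\theta}-n^{-\theta})\quad\text{whenever }x_1\ge1,\label{eq:apriori}\\
\E[1-p_1^t;\ x_1^t\ge1]&\le Ce^{-ct}\quad\text{for all $t$ and all large $n$}.\label{eq:geometric}
\end{align}
\end{lemma}

\begin{proof}
Put $y=\frac{x_1+M}{n+M}$, $u=\frac{x_1}{x_1+M}$, $r=1-p_1$ and $\bar p=(1-u)e_1+up$. Then $\frac{\hat x_1+M}{x_1+M}=W_1(\bar p)$. Applying \eqref{eq:cocycle} twice and then Lemma~\ref{lem:noise} gives
\[
\E[V'\mid x]-V\le y^{-a}\Big(-\psi_a(\bar p)+\frac CM\,u(1-u)r\Big),
\]
with $C$ independent of $M$. Also $d(\bar p)\ge\bar p_1(1-\bar p_1)\ge(1-u)ur$. By Lemma~\ref{lem:psi}, for large $M$ the drift is at most $-\frac12y^{-a}\psi_a(\bar p)\le0$. Since $V\ge0$, optional stopping bounds $\err(x)$. For $a=\theta$ the bound reads
\[
\err(x)\le\frac{(x_1+M)^{-\theta}-(n+M)^{-\theta}}{M^{-\theta}-(n+M)^{-\theta}},
\]
which implies \eqref{eq:apriori}.

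For $a=\theta/2$ and $x_1\ge1$, we have $d(\bar p)=ur\ge cr\ge c(1-y)$. Since $f_a(y)\le Cy^{-a}(1-y)$, it follows that $\E[V'\mid x]\le(1-c)V$. Finally, $V(x^0)=O(1)$, and $V\ge1-y\ge r/2$ for $n\ge M$. This proves \eqref{eq:geometric}.
\end{proof}

\subsection{Evolution Near a Consensus State}

Fix an action $j$ and $\eps\in(0,1/2]$. For an arbitrary initial state define
\[
r_t=1-p^t_j,\qquad
\Pi^t_k=\prod_{s<t}W^s_{kj},\qquad
y^t_k=x^0_k\Pi^t_k,\qquad
\zeta=\min\Big\{t:\sum_{s\le t}r_s>\frac{\rho\eps}8\Big\}.
\]
We use $r_t$ and $\zeta$ in the same way for $\{q^t\}$, and we take $\eps=1/2$ unless it is specified. Let $\widehat\Pi^t_k=\prod_{s<t}W^s_k(p^s)$. Since $|W_k(p)-W_{kj}|\le2(1-p_j)$,
\begin{equation}\label{eq:compare}
\big|\log\widehat\Pi^t_k-\log\Pi^t_k\big|\le\frac2\rho\sum_{s<t}r_s,
\qquad\text{which is at most }\eps/4\text{ for }t\le\zeta.
\end{equation}

\begin{lemma}\label{lem:track}
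Under $\Q$, let the reward vectors be i.i.d.\ with any law on $[0,\sigma]^m$. Write $\mathbf g$ for the whole reward sequence.
\begin{enumerate}
\item[(a)] $\E_\Q[x_k^t;\ \zeta\ge t\mid\mathbf g]\le2y^t_k$.
\item[(b)] If $x_k^0\ge1$ and $S$ is a finite time determined by $\mathbf g$, then
\[
\Q\big(|x^t_k/y^t_k-1|>\eps\text{ for some }t\le\min(S,\zeta)\bigm|\mathbf g\big)\le C\eps^{-2}\sum_{s<S}1/y^s_k .
\]
\item[(c)] If $\E_\Q\log W_{kj}<0$ for all $k\ne j$, then $\Q(\zeta<\infty)\to0$ as $r_0\to0$, uniformly in $n$. The same holds for $\{q^t\}$.
\item[(d)] If $\E_\Q\log W_{kj}\ge0$ for some $k\ne j$, then $\sum_t(1-q^t_j)=\infty$ almost surely from every interior starting point.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $x_k^0\ge1$ in (a). Given $\mathbf g$, the sequence $N_t=x_k^t/(x^0_k\widehat\Pi_k^t)$ is a martingale with $N_0=1$. With \eqref{eq:compare}, this gives (a).

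For $s<\zeta$, the conditional variance of $N_{s+1}-N_s$ is at most $CN_s/y_k^s$ by \eqref{eq:step}. By Doob's inequality, the right side of (b) bounds the probability that $|N_t-1|>\eps/4$ for some $t\le\min(S,\zeta)$. Outside this event, \eqref{eq:compare} gives $|x_k^t/y_k^t-1|\le\eps$.

For (c), part (a) and Markov's inequality give
\[
\Q(\zeta<\infty\mid\mathbf g)\le\min\Big(1,\ \frac{16\,r_0}{\rho\eps}\sum_{k\ne j}\sum_{t\ge0}\Pi^t_k\Big).
\]
The double sum is finite almost surely by the law of large numbers, so dominated convergence applies. The same proof works for $\{q^t\}$, where $N_t\equiv1$.

For (d), if the sum is finite then $q^t_k\to0$, and \eqref{eq:compare} forces $\log\Pi^t_k\to-\infty$. For a random walk with bounded steps of non-negative mean, this has probability zero.
\end{proof}

\begin{lemma}\label{lem:reach}
Suppose $\P(W_{kj}<1)>0$ for each $k\ne j$. Then $\mathcal G_j=\{W_{kj}<1\text{ for all }k\ne j\}$ has positive probability. For each $\delta>0$ there is a $t$ with $\P(q^t_j>1-\delta)>0$ and $\liminf_n\P(p^t_j>1-\delta)>0$.
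\end{lemma}

\begin{proof}
Given $g_j$, the events $\{W_{kj}<1\}$ are independent, and their probabilities are non-decreasing in $g_j$. The sets on which these probabilities are positive are therefore nested, and each has positive $\nu_j$-measure. Hence $\P(\mathcal G_j)>0$.

So for some $\eta>0$, with positive probability $W_{jk}=2-W_{kj}\ge1+\eta$ for all $k\ne j$. In such a round $q_j'\ge q_j(1+\eta(1-q_j))$. Repeat finitely many such rounds and apply \eqref{eq:fixed}.
\end{proof}

\section{Proof of the Threshold and the Consensus Time}\label{sec:threshold}

This section proves Theorem~\ref{thm:threshold}. Here $W_k(p)=1+\beta(g_k-\langle p,g\rangle)$.

\subsection{Fast Consensus for $\Lambda>0$}

For each $j\ge2$, choose $\iota(j)$ with $\lambda_{\iota(j)j}>0$. Choose $\omega_2,\dots,\omega_m\ge1$ successively so that $\sum_{i=2}^j\omega_i\lambda_{\iota(i)j}>0$ for each $j$, and let $\omega$ be their sum. For a small $\alpha>0$, put
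\[
G_j(p)=\E\Big[W_j(p)^{1/2}\prod_{i=2}^jW_{\iota(i)}(p)^{-\alpha\omega_i}\Big].
\]

First consider $p$ on the face spanned by $e_1,\dots,e_j$. There $\E W_j(p)\le1$, so $\E W_j(p)^{1/2}\le1$. Equality requires $(1-p_j)g_j=\sum_{i<j}p_ig_i$ almost surely. For $p\ne e_j$, independence and the ordering of the means would then make two rewards the same constant, which is excluded. So the inequality is strict away from $e_j$.

At $p=e_j$ and $\alpha=0$, the derivative of $G_j$ in $\alpha$ is negative. It remains below a negative constant on a set $\{p_j\ge1-\delta\}$ with $0<\delta<1/2$, and the second derivative is bounded. We can therefore fix a small $\alpha$, and then by compactness $\eta,c_0>0$, such that whenever $\sum_{i>j}p_i\le\eta$,
\begin{equation}\label{eq:faces}
G_j(p)\le1-2c_0\ \text{ if }p_j\ge1-\delta,\qquad
\rho^{-\alpha\omega}\,\E W_j(p)^{1/2}\le1-2c_0\ \text{ if }p_j\le1-\delta.
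\end{equation}

Now define
\[
\bar p_k=\max(p_k,n^{-1/2}),\qquad w_j=\prod_{i=2}^j\bar p_{\iota(i)}^{\,-\alpha\omega_i},\qquad Y_j=w_j\,p_j^{1/2}.
\]
Note that $1\le w_2\le\dots\le w_m\le n^{O(1)}$. Let $\overline W_k=\max(p_kW_k(p),n^{-1/2})/\bar p_k$. Then $\overline W_k\ge\rho$ always, and $\overline W_k\ge W_k(p)$ if $p_k\ge n^{-1/2}$.

By the Chernoff bound, $\bar p_k'\ge(1-n^{-1/8})\bar p_k\overline W_k$ for all $k$, except with probability at most $m\exp(-n^{1/4}/2)$. By Jensen's inequality, $\E[(p_j')^{1/2}\mid x,g]\le(p_jW_j(p))^{1/2}$. Either $Y_j\ge n^{-1/2}$ or $Y_j=Y_j'=0$. So, uniformly in the state,
\begin{equation}\label{eq:Y}
\E[Y_j'\mid x]\le Y_j\Big(\E\Big[W_j(p)^{1/2}\prod_{i=2}^j\overline W_{\iota(i)}^{\,-\alpha\omega_i}\Big]+o(1)\Big).
\end{equation}

Call a state \emph{good} if $\max_jY_j\le n^{\alpha/4}$. In a good state with $p_j\ge1/2$ we have $w_j\le2n^{\alpha/4}$. For large $n$, this forces $p_{\iota(i)}\ge n^{-1/2}$ for $2\le i\le j$. Thus \eqref{eq:faces} and \eqref{eq:Y} give $\E[Y_j'\mid x]\le(1-c_0)Y_j$ in every good state with $\sum_{i>j}p_i\le\eta$. If instead $\sum_{i>j}p_i>\eta$, then \eqref{eq:Y} is at most $Cw_j\le C\eta^{-1/2}\sum_{i>j}Y_i$. So in all good states,
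\[
\E[Y_j'\mid x]\le(1-c_0)Y_j+C\sum_{i>j}Y_i .
\]
For a large constant $A$, the sum $Y=\sum_{j\ge2}A^jY_j$ therefore contracts in expectation by the factor $1-c_0/2$ in good states. Initially $Y=O(1)$, so optional stopping shows that the process ever leaves the good states with probability $O(n^{-\alpha/4})$. Since $Y\ge1-p_1$, for every $u>0$,
\begin{equation}\label{eq:fast}
\P(1-p_1^t\ge u)\le Ce^{-ct}/u+Cn^{-\alpha/4}.
\end{equation}
Taking $u=1/n$ and $t$ a large multiple of $\log n$ proves the first claim of (i).

\subsection{The Limit Law}

Fix $\eta>0$ and use Lemma~\ref{lem:track} with $j=1$. By \eqref{eq:fixed}, \eqref{eq:fast} and Lemma~\ref{lem:track}(c), there is a fixed round $t_0$ with the following property for large $n$. With probability at least $1-\eta$, all $x_k^{t_0}$ are of order $n$ and the process restarted at $t_0$ has $\zeta=\infty$.

For the restarted process, take $t=\lfloor\gamma^{-1}\log n+z\sqrt{\log n}\rfloor-t_0$ with $z\ne0$. The central limit theorem gives
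\[
\Big(\frac{\log y_k^t}{\sqrt{\log n}}\Big)_{k\in\mathcal K}\Longrightarrow\big(\gamma^{-1/2}\xi_k-\gamma z\big)_{k\in\mathcal K},
\]
and no coordinate of the limit has an atom at $0$. For the other $k\ne1$, the same ratio tends to $-\infty$ in probability. So with probability $1-o(1)$, each $y_k^t$ with $k\ne1$ is below $1/\log n$ or above $\log n$.

Work on $\{\zeta=\infty\}$. In the first case, Lemma~\ref{lem:track}(a) gives $x_k^t=0$ outside an event of probability $o(1)$. In the second case, Lemma~\ref{lem:track}(b) likewise gives $x_k^t>0$. Indeed, $y_k^t\sum_{s<t}1/y_k^s$ has the law of $\sum_{s=1}^t\Pi_k^s$, which is tight.

Hence the probability of best-action consensus by round $t_0+t$ is $\P(\max_k\xi_k\le\gamma^{3/2}z)+O(\eta)+o(1)$. Since $\eta$ is arbitrary and $\P(\Err)\to0$, part (i) follows.

\subsection{Failure for $\Lambda\le0$}

Choose $j\ne1$ with $\max_{k\ne j}\lambda_{kj}=\Lambda$. No $W_{kj}$ with $k\ne j$ is identically $1$, so Lemma~\ref{lem:reach} applies. Thus any given neighborhood of $e_j$ is reached at a fixed round with probability bounded away from zero.

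If $\Lambda<0$, then from a small enough neighborhood $\zeta=\infty$ with probability at least $1/2$, by Lemma~\ref{lem:track}(c). On this event $p_j^t\ge1/2$ forever. Also $r_t$ is summable and is a multiple of $1/n$, so it is eventually $0$. Together with $R(1)\ge c$, this proves (iii).

If $\Lambda=0$, fix a small $\eta>0$. Let $\Q$ use the reward law $(1-\eta)\nu+\eta\,\nu(\cdot\mid\mathcal G_j)$, where $\nu$ is the original law. Then $\E_\Q\log W_{kj}\le-c\eta$ for $k\ne j$, and the one-round density has second moment at most $1+C\eta^2$. Here $c$ and $C$ do not depend on $\eta$.

Start close enough to $e_j$. By Lemma~\ref{lem:track}(a),(c) and the law of large numbers, for large $n$ consensus on $j$ occurs within $t=\lceil2\log n/(c\eta)\rceil$ rounds with $\Q$-probability at least $1/2$. By Cauchy--Schwarz, its $\P$-probability is at least $\frac14(1+C\eta^2)^{-t}\ge n^{-O(\eta)}$. Since $\eta$ is arbitrary, this proves (ii). \qed

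\section{Proof of the Error Law}\label{sec:error}

Assumption~\ref{ass:main} holds throughout this section, and $j\in J$. We treat the three phases in reverse order.

\subsection{The Ending}

Put $a=1-\phi(g_1,g_j)$, $b=\phi(g_j,g_1)$ and $W=W_{1j}=a+b$. Let $Z_t$ be the branching process in which, given the rewards of a round, each individual independently leaves $\mathrm{Bernoulli}(a)+\mathrm{Poisson}(b)$ offspring. Let $U$ be the survival probability from one individual, given all rewards. The extinction probability from $i$ individuals is then $\pi_j(i)=\E(1-U)^i$. With $\chi(u)=1-(1-au)e^{-bu}$ and $U$ independent of $(a,b)$, define
\begin{equation}\label{eq:B}
B_j=\frac{\Gamma(\theta)}{\tilde\gamma_j}\,\E\big[\chi(U)^{-\theta}-(WU)^{-\theta}\big].
\end{equation}

We use the following special case of Goldie's theorem.

\begin{theorem}[{\cite[Corollary 2.4]{Gol}}]\label{thm:goldie}
Let $A>0$ be a bounded random variable with $\E A^\theta=1$ and $\log A$ non-arithmetic. Let $\Psi$ be a random map, and let $X\ge0$ be independent of $(A,\Psi)$ and equal in law to $\Psi(X)$. If $\E|\Psi(X)^\theta-(AX)^\theta|<\infty$, then
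\[
\lim_{y\to\infty}y^\theta\,\P(X>y)=\frac{\E[\Psi(X)^\theta-(AX)^\theta]}{\theta\,\E[A^\theta\log A]}.
\]
\end{theorem}

\begin{lemma}\label{lem:branch}
We have $0<B_j<\infty$, and $i^\theta\pi_j(i)\to B_j$ as $i\to\infty$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $\rho u\le\chi(u)\le Wu$ and $Wu-\chi(u)\le2u^2$. So $\Psi(y)=1/\chi(1/y)$ satisfies
\begin{equation}\label{eq:shape}
0\le\Psi(y)-y/W\le2/\rho^2\qquad(y\ge1).
\end{equation}
Given the rewards, the reciprocal of the probability of surviving $t$ rounds is $\Psi^0\circ\dots\circ\Psi^{t-1}(1)$. Iterating \eqref{eq:shape} gives $X:=1/U\le C\sum_{t\ge0}1/\Pi_1^t$. Since $\E W^{-s}<1$ for $0<s<\theta$, the variable $X$ has finite moments of all orders below $\theta$.

Conditioning on the first round shows that $X$ has the law of $\Psi(X)$, with $\Psi$ independent of $X$. By \eqref{eq:shape},
\[
0\le\Psi(X)^\theta-(X/W)^\theta\le CX^{\max(\theta-1,0)},
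\]
so the difference is integrable. It is strictly positive when $b>0$, and this has positive probability because $\P(W>1)>0$. Hence $0<B_j<\infty$.

Theorem~\ref{thm:goldie} with $A=1/W$ gives $\P(U<u)\sim B_ju^\theta/\Gamma(\theta+1)$ as $u\to0$. Inserting this into $\pi_j(i)=\int_0^1i(1-u)^{i-1}\P(U<u)\,du$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:few}
Fix $i\ge1$ and $\delta>0$. Consider any sequence of initial states with $x_1=i$, $n\to\infty$ and $p_j\to1$, and any times $t^*\to\infty$. Then both $\P(\Err)$ and $\P(\Err,\ \tau\le t^*,\ p^\tau_j>1-\delta)$ tend to $\pi_j(i)$.
\end{lemma}

\begin{proof}
For fixed $t$ we have $\E r_t\le2^tr_0\to0$. While $x_1$ is bounded and $p_j\to1$, each agent on action 1 stays with probability $a+o(1)$. The number of agents who join is a sum of independent indicators, each of mean at most $x_1/n$, with total mean $bx_1+o(1)$. By the Poisson limit theorem, $(x_1^s)_{s\le t}$ converges in law to $(Z_s)_{s\le t}$.

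Both probabilities therefore have lower limit at least $\P(Z_t=0)$. By \eqref{eq:apriori}, both have upper limit at most $\P(Z_t=0)+C\,\E[Z_t^{-\theta};Z_t\ge1]$. Since $\P(a<1)\ge\P(W<1)>0$, every positive state of $Z$ is transient. So the last term vanishes as $t\to\infty$.
\end{proof}

\subsection{The Decline}

\begin{lemma}\label{lem:decline}
Suppose $j$ is not blocked, and fix $\delta>0$ and $z\in\mathbb R$. Along any sequence of initial states with $x_1=N\to\infty$ and $p_j\to1$, we have $N^\theta\P(\Err)\to B_j$ and
\[
N^\theta\,\P(\Err,\ p^\tau_j>1-\delta,\ \tau\le t_N)\to B_j\Phi\big(z\tilde\gamma_j^{3/2}/v_j\big),
\quad\text{where }t_N=\frac{\log N}{\tilde\gamma_j}+z\sqrt{\log N}.
\]
\end{lemma}

\begin{proof}
Write $\Q=\Q_j$ and $y^t=N\Pi_1^t$. Fix $\eps\in(0,1/2]$ and a large $K$. Constants below do not depend on $\eps$ or $K$. The time $T_K=\min\{t:y^t\le K\}$ is $\Q$-almost surely finite, and $y^{T_K}\in[\rho K,K]$.

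Let $\kappa=\E_\Q[1/W]-1=\E W^{-\theta-1}-1>0$. Then $1/y^t-\kappa\sum_{s<t}1/y^s$ is a $\Q$-martingale. Stopping it at $\min(t,T_K)$ and letting $t\to\infty$ gives
\begin{equation}\label{eq:green}
\E_\Q\sum_{s<T_K}1/y^s\le C/K .
\end{equation}

Let $S$ be the minimum of $T_K$, $\zeta$, and the first round with $|x_1^t/y^t-1|>\eps$. Define
\[
\mathcal A=\big\{S=T_K<\zeta,\ \ |x_1^S/y^S-1|\le\eps\big\}.
\]
Lemma~\ref{lem:track}(b),(c) and \eqref{eq:green} give $\Q(\mathcal A^c)\le C/(\eps^2K)+o(1)$.

On $\Err$ we have $S\le\tau<\infty$. The density of $\P$ with respect to $\Q$ over the first $t$ rounds is $(y^t/N)^\theta$. By the strong Markov property,
\begin{equation}\label{eq:tilt}
N^\theta\,\P(\Err)=\E_\Q\big[(y^S)^\theta\err(x^S)\big].
\end{equation}

\emph{Contribution of $\mathcal A^c$.} If $x_1^S\ge\rho y^S/8$, the integrand in \eqref{eq:tilt} is at most $C$ by \eqref{eq:apriori}. For $t<S$ we have $\hat x_1^t\ge\rho y^t/2\ge\rho y^{t+1}/4$, where $\hat x_1^t=x_1^tW^t_1(p^t)$. So the remaining case requires $x_1^{t+1}<\hat x_1^t/2$ at $t=S-1$. By \eqref{eq:step} and \eqref{eq:green}, that case contributes at most
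\[
\E_\Q\sum_{t<T_K}(2y^t)^\theta e^{-\rho y^t/16}\le C\,\E_\Q\sum_{t<T_K}1/y^t\le C/K.
\]
In total, $\mathcal A^c$ contributes at most $C/(\eps^2K)+o(1)$.

\emph{Contribution of $\mathcal A$.} Here $x_1^S$ is one of the finitely many integers in $[\rho K/2,2K]$. Also $\sup_tr_t\to0$ in $\Q$-probability, because Lemma~\ref{lem:track}(c) holds for every value of its parameter $\eps$. By Lemma~\ref{lem:few}, $\err(x^S)-\pi_j(x_1^S)\to0$ in probability on $\mathcal A$. By Lemma~\ref{lem:branch}, on $\mathcal A$,
\[
(y^S)^\theta\pi_j(x_1^S)=B_j+O(\eps)+o_K(1),
\]
where $o_K(1)$ vanishes uniformly as $K\to\infty$. Letting $N\to\infty$, then $K\to\infty$, then $\eps\to0$ proves the first limit.

\emph{The restricted event.} The bound on $\mathcal A^c$ is unchanged. On $\mathcal A$, apply Lemma~\ref{lem:few} with $t^*=(\log N)^{1/4}$. Up to $o(1)$ in probability, the conditional probability of the restricted event lies between $\pi_j(x_1^S)\mathbf 1\{T_K\le t_N-t^*\}$ and $\pi_j(x_1^S)\mathbf 1\{T_K\le t_N\}$.

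Under $\Q$, the time $T_K$ is the first passage time to level $\log(N/K)$ of a random walk with step mean $\tilde\gamma_j$ and variance $v_j^2$. By the central limit theorem for first passage times \cite[Chapter 3]{Gut}, $(T_K-\tilde\gamma_j^{-1}\log N)/\sqrt{\log N}$ converges to a centered normal law of variance $v_j^2/\tilde\gamma_j^3$. Taking limits in the same order proves the second claim.
\end{proof}

\subsection{The Opening}

\begin{lemma}\label{lem:opening}
The limit $H_j$ exists and is finite. It is positive if and only if $j$ is not blocked. For every $\eta\in(0,1/2)$, as $t\to\infty$,
\[
\E\big[(q_1^t)^{-\theta};\ q_j^t>1-\eta\big]\to H_j,\qquad
\E\Big[(q_1^t)^{-\theta}-1;\ \max_{i\in J}q_i^t\le1-\eta\Big]\to0 .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:psi} with exponent $\theta$, so that $I=J\cup\{1\}$. The drift of $q_1^{-\theta}q_j$ equals $q_1^{-\theta}$ times
\[
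q_j\big(\E[W_1(q)^{-\theta}W_j(q)]-1\big).
\]
This Lipschitz function vanishes at every $e_i$ with $i\in I$, so it is $O(d(q))$. By \eqref{eq:sum}, the sequence defining $H_j$ has summable increments, and it converges.

The first displayed limit follows from \eqref{eq:sum} and $|q_j-\mathbf 1\{q_j>1-\eta\}|\le C_\eta d(q)$. The second follows in the same way, since $1-q_1^\theta\le C_\eta d(q)$ when $\max_{i\in J}q_i\le1-\eta$.

By \eqref{eq:compare} and the change of measure, from any interior starting point $q$,
\begin{equation}\label{eq:weight}
2^{-\theta}q_1^{-\theta}\,\Q_j(\zeta>t)\ \le\ \E\big[(q_1^t)^{-\theta};\ \zeta>t\big]\ \le\ 2^\theta q_1^{-\theta}\,\Q_j(\zeta>t).
\end{equation}

\emph{Suppose $j$ is not blocked.} By Lemma~\ref{lem:track}(c), $\Q_j(\zeta=\infty)\ge1/2$ from all points near $e_j$. Also $\P(W_{kj}<1)>0$ for all $k\ne j$, so such points are reached with positive probability by Lemma~\ref{lem:reach}. Since $q_j^t\ge1/2$ on $\{\zeta>t\}$, the lower bound in \eqref{eq:weight} gives $H_j>0$.

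\emph{Suppose $j$ is blocked.} For $t>t_0$, let $\mathcal B=\{\sum_{s=t_0}^td(q^s)\le\rho/16\}$. As $(q_1^t)^{-\theta}$ is a supermartingale,
\[
\E\big[(q_1^t)^{-\theta};\ \mathcal B^c\big]\le\frac{16}\rho\sum_{s\ge t_0}\E\big[(q_1^s)^{-\theta}d(q^s)\big].
\]
By \eqref{eq:sum}, this is arbitrarily small for large $t_0$, uniformly in $t$.

A coordinate at most doubles in one round, so on $\mathcal B$ the process stays near a single vertex from $t_0$ to $t$. On $\mathcal B\cap\{q_j^t>1/2\}$ that vertex is $e_j$, and the process restarted at $t_0$ has $\zeta>t-t_0$. By \eqref{eq:weight} and Lemma~\ref{lem:track}(d), the contribution of this event tends to $0$ as $t\to\infty$. Hence $H_j=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}

Fix $\eps>0$. Lemma~\ref{lem:decline} holds along every sequence of initial states. So for all small $\eta>0$, we have $|x_1^\theta\err(x)-B_j|\le\eps$ whenever $j\in J$ is not blocked, $x_1\ge1/\eta$ and $p_j>1-\eta$. Choose such an $\eta$ outside the countably many atoms of the variables $1-q_j^t$.

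For fixed $t$, write $n^\theta\P(\Err)=\E[n^\theta\err(x^t)]$. By \eqref{eq:fixed}, we may restrict to states where $p_1^t$ is at least a positive constant. If $p_j^t>1-\eta$ for an unblocked $j$, the integrand lies between $(B_j-\eps)(p_1^t)^{-\theta}$ and $(B_j+\eps)(p_1^t)^{-\theta}$. Elsewhere it is at most $C((p_1^t)^{-\theta}-1)$ by \eqref{eq:apriori}.

Let $n\to\infty$ using \eqref{eq:fixed}, and then $t\to\infty$ using Lemma~\ref{lem:opening}. The neighborhood of an unblocked $e_j$ contributes between $(B_j-\eps)H_j$ and $(B_j+\eps)H_j$. The neighborhoods of blocked vertices and the rest of the simplex contribute $0$. Letting $\eps\to0$ gives $n^\theta\P(\Err)\to C_\star$.

For the joint law, repeat this argument with the second limit of Lemma~\ref{lem:decline}. For fixed $t$ we have $\log x_1^t=\log n+O(1)$, so the remaining time allowed lies between the values of $t_N$ for $z-\eps$ and $z+\eps$, where $N=x_1^t$. The neighborhood of an unblocked $e_i$ with $i\ne j$ contributes nothing in the limit. Indeed, letting $z\to\infty$ in Lemma~\ref{lem:decline} shows that errors starting there have $p_i^\tau>1/2$, up to probability $o(N^{-\theta})$. \qed

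\section{Proofs of the Regret Expansion and the Critical Law}

Let $D(p)=\langle p,\Delta\rangle$. For \adopt, a direct computation gives
\begin{equation}\label{eq:fisher}
\E[D(p')\mid p]-D(p)=-\beta\sum_{i<k}p_ip_k(\mu_i-\mu_k)^2\le0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:regret}}

Split the regret of round $t$ according to whether $x_1^t\ge1$. The term $\E[D(p^t);x_1^t\ge1]$ tends to $\E D(q^t)$ by \eqref{eq:fixed}, and it is at most $Ce^{-ct}$ by \eqref{eq:geometric}. So $\widetilde R(\infty)<\infty$, and these terms sum to $\widetilde R(T)+o(1)$ uniformly in $T$.

For the other terms, the rounds $t<\log^2n$ contribute $O(n^{-\theta}\log^2n)=o(1)$. For $t\ge\log^2n$, \eqref{eq:fisher} gives
\[
\Delta_2\,\P(\Err,\ \tau\le\log^2n)\ \le\ \E[D(p^t);\ x_1^t=0]\ \le\ \E[D(p^\tau);\ \Err].
\]
By Theorem~\ref{thm:error}, the left side is $(\Delta_2C_\star+o(1))n^{-\theta}$ and the right side is $(\sum_{j\in J}\Delta_jB_jH_j+o(1))n^{-\theta}$. Summing over $t<T$ completes the proof. \qed

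\subsection{Proof of Theorem~\ref{thm:critical}}

Here $a=0$ is admissible and $d(p)=1-\max(p_1,p_2)$.

\paragraph{Upper bound}
By Lemma~\ref{lem:psi}, $\E\log(1/q_1^t)$ decreases to a limit $H\le\log m$. Applying Lemma~\ref{lem:super} at a fixed round $t$ and using \eqref{eq:fixed} gives $\limsup_n\P(\Err)\log n\le\E\log(1/q_1^t)$. Now let $t\to\infty$.

\paragraph{A submartingale}
Let $L(y)=\log(n/y)$ for $y\ge\rho$, continued along its tangent on $[0,\rho]$. Then $L$ is convex and decreasing, and $L(0)=\log n+O(1)$. Put $\ell(p)=\sum_{k\ge3}p_k$, so that $\ell\le d$. Consider a state with $x_1\ge1$ and $\ell(p)\le1/2$. We make three estimates.

First, $\hat x_1\ge\rho$. So Jensen's inequality and Lemma~\ref{lem:psi} give
\[
\E L(x_1')\ge L(x_1)-\psi_0(p)\ge L(x_1)-Cd(p).
\]

Second, $\max(p_1,p_2)\ge1/4$, and each of $\mu_1,\mu_2$ differs from all other means. So \eqref{eq:fisher} gives $\E D(p')\le D(p)-c\,d(p)$.

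Third, $\E\ell(p')-\ell(p)=\beta\sum_{i\le2<k}p_ip_k(\mu_k-\mu_i)\le0$. Write $n\ell(p')$ as a sum of indicators over agents. Given $g$, the choice of one agent is independent of the number of other agents who choose action 1, and that number is at least $(x_1'-1)^+$. Therefore
\[
\E[L(x_1')\ell(p')\mid g]\le\E[\ell(p')\mid g]\cdot\E\big[L((x_1'-1)^+)\mid g\big].
\]
Since $L((y-1)^+)\le\log\frac n{y+1}+C$, Lemma~\ref{lem:noise} with $a=0$ and $M=1$ bounds the last factor by $L(x_1)+C$. Thus $\E[L(x_1')\ell(p')]\le L(x_1)\ell(p)+Cd(p)$.

Combining the three estimates, for a large constant $A$ the function
\[
F(x)=L(x_1)\,(1-2\ell(p))-A\,D(p)
\]
is a submartingale until $x_1\in\{0,n\}$ or $\ell(p)>1/2$. At that time $F\le L(0)\mathbf 1\{x_1=0\}$. So for every state,
\begin{equation}\label{eq:critlower}
\err(x)\,L(0)\ge F(x).
\end{equation}

\paragraph{Lower bound}
Applying \eqref{eq:critlower} at a fixed round $t$ and using \eqref{eq:fixed},
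\[
\liminf_n\P(\Err)\log n\ge\E\log(1/q_1^t)-2\,\E\big[\ell(q^t)\log(1/q_1^t)\big]-A\,\E D(q^t).
\]
The sequence $\E\ell(q^t)$ is non-increasing, and it is summable by \eqref{eq:sum}. So it is $o(1/t)$. Since $\log(1/q_1^t)\le C(t+1)$, the middle term tends to $0$.

By \eqref{eq:sum}, $\sum_td(q^t)<\infty$ almost surely. A coordinate at most doubles in one round, so one of $\sum_t(1-q_1^t)$ and $\sum_t(1-q_2^t)$ is finite. Lemma~\ref{lem:track}(d) excludes the second, because $\lambda_{12}=0$. Hence $\E D(q^t)\to0$, and $\P(\Err)\log n\to H$.

Finally, $F\ge1$ in a small neighborhood of $e_2$. Lemma~\ref{lem:reach} applies to $j=2$, since $\lambda_{k2}\le0$ and $W_{k2}\not\equiv1$ for $k\ne2$. So this neighborhood is reached with probability bounded away from zero, and \eqref{eq:critlower} gives $H>0$. \qed

\section{Details on Blocking and Examples}\label{sec:blocking}

\subsection{Proof of Proposition~\ref{prop:unblocked}}

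Since $\tilde\lambda_{1j}<0$, it suffices to consider $k\notin\{1,j\}$. Under $\Q_j$, the reward $g_k$ keeps its law and is independent of $(g_1,g_j)$.

(a) The law of $g_j$ is reweighted by an increasing function, so $\E_{\Q_j}g_j\ge\mu_j\ge\mu_k$. Hence $\tilde\lambda_{kj}<\E_{\Q_j}W_{kj}-1\le0$.

(b) Put $X=\beta(g_1-\mu_k)$ and $Y=\log(1+\beta(\mu_k-g_j))$. These are independent, and $W_{1j}=e^Y+X$. Define $\varphi(u)=\E(e^u+X)^{-\theta}$ on the interval where $1+\beta(\mu_k-\sigma)\le e^u\le1+\beta\mu_k$, which contains $0$. Then $\E\varphi(Y)=1$. Jensen's inequality in $g_k$ gives
\[
\varphi(0)\le\E W_{1k}^{-\theta}\le1,\qquad
\tilde\lambda_{kj}\le\E[\varphi(Y)\,Y].
\]

We claim that $1/\varphi$ is strictly convex. Let $Z=e^u/(e^u+X)$, and let $\E^*$ be expectation under the law with density proportional to $(e^u+X)^{-\theta}$. Differentiation gives
\[
(1/\varphi)''=\frac\theta\varphi\Big(2\theta(\E^*Z)^2+\E^*Z-(\theta+1)\E^*Z^2\Big).
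\]
For fixed $u$, the number $e^u$ and all values of $e^u+X$ lie in one interval of length at most $1/4$ whose left end is at least $3/4$. So $Z\le4/3$, and any two values of $Z$ have ratio at most $4/3$. The first fact gives $\E^*Z\ge\frac34(\E^*Z)^2$. The second gives $\E^*Z^2\le\frac{49}{48}(\E^*Z)^2$, by Kantorovich's inequality. The bracket is thus at least $\frac{47\theta-13}{48}(\E^*Z)^2>0$, which proves the claim.

It follows that $1/\varphi(u)\ge1+\kappa u$, where $\kappa=(1/\varphi)'(0)>0$, and that the inequality is strict for $u\ne0$. Multiplying by $\varphi(u)$ and averaging over $u=Y$ gives $\E[\varphi(Y)Y]\le0$. So $\tilde\lambda_{kj}\le0$. Equality would force both $Y\equiv0$ and $g_k\equiv\mu_k$. Then $g_j$ and $g_k$ would be the same constant, which Assumption~\ref{ass:basic} excludes. \qed

\subsection{Proof of Corollary~\ref{cor:bernoulli}}

Bernoulli laws are stochastically ordered by their means. Hence $\max_{k\ne j}\lambda_{kj}=\lambda_{1j}$ for $j\neq1$, and this is strictly decreasing in $\mu_j$. So $\Lambda=\lambda_{12}=a\log(1+\beta)+b\log(1-\beta)$. The same ordering shows that $J=\{j:\mu_j=\mu_2\}$ when $\beta<\beta_c$.

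If $\beta=u/v$ in lowest terms, then $v\pm u$ are coprime to $v$. So no product of positive integer powers of $1+\beta$ and $1-\beta$ equals $1$, and $\log W_{1j}$ is non-arithmetic. The claims now follow from Proposition~\ref{prop:unblocked}(a) and Theorems~\ref{thm:error}, \ref{thm:regret} and~\ref{thm:critical}. \qed

\subsection{Two Examples with Three Actions}

\begin{example}[\textbf{A suboptimal action protects the best one}]\label{ex:block}
Let $X,X'$ be i.i.d.\ on $\{-\frac12,\frac12\}$ with $\E\log(1+X/4)=0$. Run \adopt{} on the rewards $g=(\frac12+X,\ \frac12,\ \frac12-X')$. Since $\E X>0$, we have $\mu_1>\mu_2>\mu_3$. For all $\beta<1/4$ we have $\lambda_{12}=\lambda_{23}>0$, and so $\Lambda>0$.

At $\beta=1/4$, put $Y=\beta X/(1+\beta X)$ and define $Y'$ likewise. Then $W_{13}=(1+\beta X)(1+\beta X')(1-YY')$, so
\[
\lambda_{13}=\E\log(1-YY')<-(\E Y)^2\le0.
\]
This is an instance of the proper risk aversion of logarithmic utility \cite{PZ}. It follows that $\lambda_{13}$ changes sign at some $\beta_0\in(0,1/4)$.

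For $\beta_0<\beta<1/4$, Theorem~\ref{thm:threshold} shows that the protocol errs with constant probability if only actions 1 and 3 are offered. It succeeds with high probability once action 2 is added.

As $\beta$ increases to $\beta_0$, we have $\theta_3\to0$, while $\theta_2$ stays bounded away from $0$. So eventually $J=\{3\}$, and $\tilde\lambda_{23}$ tends to the positive value of $\lambda_{23}$ at $\beta_0$. For rational $\beta$ just below $\beta_0$, action 3 is therefore blocked and $C_\star=0$.
\end{example}

\begin{example}[\textbf{The worst action causes the error}]\label{ex:worst}
Take $\beta=1/4$, $g_1\equiv0.6$, $g_2\equiv0.55$ and $g_3\sim\mathrm{Bernoulli}(1/2)$. Then $\theta_2=\infty$, and $W_{13}$ is uniform on $\{0.9,\,1.15\}$. Its logarithm is non-arithmetic and $\E W_{13}^{-2}<1$, so $J=\{3\}$ and $2<\theta<\infty$. By Proposition~\ref{prop:unblocked}(b), $C_\star>0$. Given an error, $p_3^\tau\to1$ in probability.
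\end{example}

\end{document}
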